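\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{On the optimal burn-in of preconditioned multiproposal samplers without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many parallel likelihood evaluations are needed, in the worst case, to sample a posterior with a Gaussian prior on a Hilbert space. The negative log-likelihood is a convex function of a Lipschitz misfit, and the posterior may be multimodal.

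For an inverse problem with Gaussian noise, let $Z$ be the evidence and let $\kappa=1+\ell^2$, where $\ell$ is the Lipschitz constant of the whitened forward map. To leading exponential order, the optimal number of evaluations over all algorithms is $Z^{-(\sqrt\kappa-1)/(\sqrt\kappa+1)}$. It is attained in $O(\log\log(1/Z))$ parallel rounds by splitting paths of preconditioned Crank--Nicolson (pCN) proposals. In contrast, the multiproposal and multiple-try chains mpCN and MTpCN need $Z^{-(1-1/\kappa)}$ proposals per step to burn in within any subexponential number of steps, for every schedule of step sizes.

Between these two exponents we find the exact trade-off between rounds and processors for all schemes built from pCN proposals, with arbitrary selection rules and adaptation. The main tool is a dimension-free off-diagonal estimate for the Ornstein--Uhlenbeck semigroup.
\end{abstract}

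\noindent\textbf{Keywords}: multiproposal MCMC, preconditioned Crank--Nicolson, Bayesian inverse problems, parallel query complexity, multilevel splitting.\\
\textbf{MSC 2020 Classifications}: 65C05, 65C40, 65Y05, 60J22, 68Q17

\section{Introduction}

Multiproposal samplers use parallel hardware to evaluate the likelihood on a whole cloud of candidates at once. Two such methods are defined directly on function space: the multiproposal pCN algorithm (mpCN) of \cite{GHKM24} and the multiple-try pCN algorithm (MTpCN) of \cite{GHKM26}. Carigi, Glatt-Holtz, Mondaini and Senn \cite{CGMS} proved that, for bounded Lipschitz potentials, both have a spectral gap that is uniform in the dimension and in the number $p$ of proposals. Their experiments suggest that a main benefit of a large cloud is a shorter burn-in.

A bound that is uniform in $p$ does not measure this benefit. Accordingly, \cite[Section 6]{CGMS} asks how the pCN parameter $\rho$ should depend on $p$, and how these chains compare with other ways of using the same processors. It also points out that the available quantitative techniques need a unimodal target.

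We answer these questions for the worst-case burn-in, with no unimodality assumption. For each number of rounds $n$ we find the exponent of the smallest cloud with which a pCN-based method can sample the posterior. After logarithmically many rounds this exponent is optimal among all algorithms. The mpCN and MTpCN chains, which keep a single point of each cloud, stay at the one-round exponent.

\subsection{Background and Motivation}

The pCN algorithm \cite{CRSW} was shown to have a dimension-free spectral gap in \cite{HSV}; see \cite{KR} for a recent criterion. Explicit rates are known under convexity \cite{ALPW}. Pozza and Zanella \cite{PZ} proved that $p$ proposals increase the gap of a reversible chain by a factor of at most $p$, and by at most a polylogarithmic factor for random walk proposals on well-conditioned log-concave targets. On smooth log-concave targets, polynomial speed-ups are obtained by other means in \cite{GZ,PZ26}.

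Without convexity the worst-case cost is exponential, and the problem is to find the exponent. For smooth densities on $\R^d$ the cost is exponential in $d$ \cite{GLR,HZ,Chak}. A dimension-free benchmark is importance sampling from the prior, whose cost is governed by the relative entropy of the posterior \cite{CD,APSS}.

The closest result to ours is \cite{Tilt}. It shows that for $L$-Lipschitz potentials the optimal number of sequential evaluations is of order $(1+L)e^{L^2/8}$, even for exact sampling. The exponent $L^2/8$, which reappears below as a special case, is due to that work, and its prefactor is sharper than ours. Our contribution is the dependence on the number of parallel rounds, together with the exponent for general convex losses. These include the least-squares potentials of Bayesian inverse problems, which need not be Lipschitz. To our knowledge, neither was known.

Our algorithm is multilevel splitting, which goes back to \cite{KH}; related population methods are subset simulation \cite{AB} and nested sampling \cite{Sk}. The performance of splitting depends on how well the levels reflect the chance of reaching the target \cite{GHSZ,DD}. We show that levels of the likelihood are minimax optimal.

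\subsection{Overview of the main results}

Let $\mu_0=\mathcal N(0,\cC)$ be a nondegenerate Gaussian measure on a separable Hilbert space $\X$, and let
\[
\mu(dx)=Z^{-1}e^{-\Phi(x)}\mu_0(dx),\qquad Z=\int e^{-\Phi}\,d\mu_0 .
\]
Lipschitz constants refer to the Cameron--Martin norm. A \emph{loss} is a convex, strictly increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. For $z\ge2$ we consider the class
\[
\cF(\phi,z)=\{\Phi=\phi\circ G:\ G\ge0\text{ is $1$-Lipschitz},\ Z\ge e^{-z}\}.
\]
There are two main examples.
\begin{itemize}
\item \emph{Lipschitz potentials}: $\phi(r)=Lr$. After subtracting its infimum, every bounded Lipschitz potential of \cite{CGMS} is in such a class.
\item \emph{Gaussian noise}: $\phi(r)=\ell^2r^2/2$. These are the potentials $|f(x)-y_{\rm obs}|^2/(2\sigma^2)$ with $f/\sigma$ an $\ell$-Lipschitz map, for any number of observations. The solute transport problem of \cite{CGMS} is of this form. We put $\kappa=1+\ell^2$.
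\end{itemize}

The exponents are defined as follows. Let
\begin{equation}\label{eq:Va}
V(m)=\phi^{-1}(z)-\phi^{-1}(z-m),\qquad a=\max_{0\le m\le z}\big(\sqrt{2m}-V(m)\big),
\end{equation}
and write the unique maximizer as $m=t^2/2$, with $t\ge0$. Let $H$ be the inverse of $V$, extended by $0$ on $(-\infty,0]$ and by $z$ on $[V(z),\infty)$. For $n\ge1$, let $E_n$ be the unique number for which the recursion
\begin{equation}\label{eq:rec}
y_0=0,\qquad \tfrac12y_k^2=E_n+H(y_{k-1}-a),\quad y_k\ge0,\quad k=1,\dots,n,
\end{equation}
ends at $y_n=t$. Then $E_1=t^2/2$, and $E_n$ converges geometrically to $E_\infty:=a^2/2$. Some values are given below.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $E_1$ & $E_2$ & $E_3$ & $E_\infty$\\
\midrule
Lipschitz, $z\ge L^2/2$ & $L^2/2$ & $(2-\sqrt3)L^2$ & $\approx0.196L^2$ & $L^2/8$\\[2pt]
Gaussian noise, $\kappa=4$ & $3z/4$ & $\approx0.451z$ & $\approx0.374z$ & $z/3$\\
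\bottomrule
\end{tabular}
\end{center}
For Gaussian noise and general $\kappa$,
\begin{equation}\label{eq:gauss}
E_1=\Big(1-\frac1\kappa\Big)z,\qquad E_\infty=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,z .
\end{equation}

A \emph{round} is a batch of parallel evaluations of $\Phi$, and the \emph{width} of an algorithm is its largest batch size. A \emph{pCN scheme} is an algorithm whose evaluation points are pCN proposals from the origin or from earlier evaluation points, and whose output is one of its evaluation points (Definition \ref{def:scheme}).

\begin{Theorem}\label{thm:intro}
Let $\X$ be infinite dimensional. Consider the task of sampling $\mu$ with total variation error at most $1/4$ for every $\Phi\in\cF(\phi,z)$. The following hold with universal constants.
\begin{enumerate}
\item \emph{Optimal cost.} Every algorithm needs $cz^{-1/2}e^{E_\infty}$ evaluations. There is a pCN scheme that succeeds with $z^Ce^{E_\infty}$ evaluations in $C\log z$ rounds.
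\item \emph{Rounds against processors.} For $1\le n\le z$, the smallest width $p_n$ of a pCN scheme that succeeds in $n$ rounds satisfies
\[
|\log p_n-E_n|\le C\sqrt{z\log z}.
\]
\item \emph{mpCN and MTpCN.} If either chain, started from the prior with any deterministic sequence of parameters $\rho$, succeeds in $n$ steps with $p$ proposals, then
\[
\log p\ge E_1-C\sqrt{z\log(nz)}.
\]
One step of mpCN with $\rho=0$ succeeds once $\log p\ge E_1+C\sqrt{z\log z}$.
\end{enumerate}
\end{Theorem}

By item 1, the optimal running time on $p$ processors lies between $cz^{-1/2}e^{E_\infty}/p$ and $C\log z+z^Ce^{E_\infty}/p$. Up to polynomial factors, the speed-up is therefore linear in $p$ until only logarithmically many rounds remain.

By item 3, neither tuning $\rho$ nor taking $e^{o(z)}$ steps improves the worst-case exponent of mpCN. By item 2, just two rounds improve it if many points of the first cloud are kept. For Lipschitz potentials with $z=L^2/2$, the cloud needed by mpCN is, to leading order, the fourth power of the optimal one.

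\subsection{Elements of the proofs}

The recursion \eqref{eq:rec} has the following interpretation. Suppose that $Z=e^{-z}$ and that the posterior lives on a set where $d\mu/d\mu_0\approx e^{t^2/2}$. This set has the prior mass of a half-space at depth $t$. Since $G$ is Lipschitz, the density is already about $e^{H(y-a)}$ or more at depth $y\ge a$. By Markov's inequality, at most a fraction $e^{-H(y-a)}$ of prior samples have so large a density. We can multiply those samples by $e^{H(y-a)}$ without enlarging the cloud. With $e^{E_n}$ processors, this takes the search from depth $y_{k-1}$ to depth $y_k$.

In general the posterior looks nothing like a half-space. Proposition \ref{prop:gauss} shows that the second moment which controls splitting still obeys the half-space bound. We prove it by combining Gross's differentiation of $L^q$ norms \cite{Gross} with Davies's exponential weights \cite{Davies}, along a curve of exponents chosen to lose nothing on linear functions.

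The lower bound in item 1 uses the standard device of hiding a mode in a random direction; compare \cite{GLR,HZ,Tilt}. For items 2 and 3 we add many decoy modes, which agree with a true mode up to a random depth and are flat beyond it. A scheme must share its cloud among all the modes it has not yet told apart, and this forces \eqref{eq:rec}. A chain that keeps one point can follow too few of them.

\subsection{Organisation of the manuscript}

Section \ref{sec:prelim} fixes the computational model and describes the algorithm. Section \ref{sec:results} states the results in full, and Section \ref{sec:proofs} proves them. Section \ref{sec:outlook} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Gaussian measures}

A Borel function $G$ is \emph{$L$-Lipschitz} if $|G(x+h)-G(x)|\le L\|\cC^{-1/2}h\|$ for all $x\in\X$ and $h\in\cC^{1/2}\X$. A Lipschitz constant $L'$ for the norm of $\X$ gives $L=L'\|\cC\|^{1/2}$. We write $x_1,x_2,\dots$ for the coordinates of $x$ in an eigenbasis of $\cC$, scaled to be independent standard normals under $\mu_0$. The standard normal upper tail is denoted by $\Psi$.

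For $\rho\in[0,1]$, the pCN proposal $Q_\rho(x,\cdot)$ is the law of $\rho x+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim\mu_0$. It preserves $\mu_0$, and $Q_\rho Q_{\rho'}=Q_{\rho\rho'}$. Norms $\|\cdot\|_q$ refer to $\mu_0$. We use the following classical facts \cite{Bog,Gross}.
\begin{enumerate}
\item[(G1)] $\operatorname{Ent}(F)\le\frac12\int|\nabla F|^2/F$ for smooth $F>0$ and the standard Gaussian measure on $\R^d$.
\item[(G2)] $\|Q_\rho f\|_2^2\le\mu_0(f)^2+\rho^2\|f\|_2^2$.
\item[(G3)] $\mu_0(e^{\lambda(G-\mu_0(G))})\le e^{\lambda^2L^2/2}$ for $L$-Lipschitz $G$ and $\lambda\in\R$.
\item[(G4)] (Isoperimetry.) If $G$ is $1$-Lipschitz and $\mu_0(G\le r)\le\Psi(R)$, then $\mu_0(G\le r-s)\le\Psi(R+s)$ for $s\ge0$.
\item[(G5)] For $s\ge0$, $\ \Psi(R+s)\le\Psi(R)e^{-Rs-s^2/2}$ and $\Psi(s)-\Psi(s+1)\ge ce^{-s^2/2}/(1+s)$.
\end{enumerate}

\subsection{Parallel algorithms and pCN schemes}

An algorithm knows $\mu_0$, $\phi$ and $z$. In each round it uses its internal randomness and the earlier answers to choose at most $p$ query points, and it receives the values of $\Phi$ there. It has \emph{error} $\eps$ if its output is within $\eps$ of $\mu$ in total variation for every $\Phi\in\cF(\phi,z)$. Our lower bounds also allow the answers to contain any information determined by the germ of $\Phi$ at the query point, such as derivatives.

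\begin{Definition}\label{def:scheme}
An algorithm is a \emph{pCN scheme} if it outputs one of its query points and generates them as follows. At the start of a round it chooses, for each new point, a parameter $\rho\in[0,1]$ and an \emph{anchor} $x$, which is the origin or a query point from an earlier round. Given the past and these choices, the new point has law $Q_\rho(x,\cdot)$.
\end{Definition}

The choices may use all past information, and the points of one round may be arbitrarily dependent. When started from the prior, the following are pCN schemes: independent pCN chains, and parallel tempering, sequential Monte Carlo and subset simulation with pCN moves.

So are the two chains of \cite{CGMS}. From a state $x$, mpCN draws a centre from $Q_\rho(x,\cdot)$ and then $p$ pCN proposals from that centre, so each has law $Q_{\rho^2}(x,\cdot)$. It selects among these and $x$ with probabilities proportional to $e^{-\Phi}$. MTpCN draws $p$ points from $Q_\rho(x,\cdot)$ and selects one, $Y$. It then draws $p-1$ points from $Q_\rho(Y,\cdot)$ to decide between $x$ and $Y$.

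\subsection{The exponents}

The function $V$ is convex and strictly increasing with $V(0)=0$. Hence $0<a<t\le\sqrt{2z}$, and
\begin{equation}\label{eq:tangent}
V(m)\ge\sqrt{2m}-a\quad\text{on }[0,z],\qquad V(t^2/2)=t-a .
\end{equation}
In \eqref{eq:rec}, $y_n$ is a continuous, strictly increasing function of the constant $E_n$. It equals $a$ when that constant is $a^2/2$, and is at least $t$ when it is $t^2/2$. So $E_n\in(a^2/2,t^2/2]$ is well defined, and $a<y_1\le\dots\le y_n=t$.

For Gaussian noise, $V(m)=(\sqrt{2z}-\sqrt{2(z-m)})/\ell$. The Cauchy--Schwarz inequality gives $t^2=2z\ell^2/\kappa$ and $a=\sqrt{2z}(\sqrt\kappa-1)/\ell$, which is \eqref{eq:gauss}.

\begin{Lemma}\label{lem:exp}
We have $t\le2a$ and $E_n-E_\infty\le(3/4)^{n-1}z$. On $[a,t]$, the function $\chi(y)=y^2/2-H(y-a)$ is nonincreasing, vanishes at $t$, and satisfies $\chi(y)\ge(t-y)^2/2$.
\end{Lemma}

\begin{proof}
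By convexity, $V(\theta^2t^2/2)\le\theta^2(t-a)$ for $\theta\in[0,1]$. Thus $\theta t-\theta^2(t-a)\le a$, with equality at $\theta=1$. The derivative at $\theta=1$ is therefore nonnegative, which gives $t\le2a$.

For $y\in[a,t]$, concavity of $H$ on $[0,t-a]$ gives
\[
2H(y-a)\ge t^2\,\frac{y-a}{t-a}\ge\frac{t^2}{t^2-a^2}(y^2-a^2)\ge\frac43(y^2-a^2).
\]
So $y_k^2-a^2$ grows by a factor of at least $4/3$ at each step, from $2(E_n-E_\infty)$ at $k=1$ to $t^2-a^2\le2z$ at $k=n$.

Finally, $\chi$ is $1$-strongly convex on $[a,t]$. By \eqref{eq:tangent} it attains its minimum $0$ at $t$.
\end{proof}

\subsection{Splitting pCN}

Put $\varrho=1-1/(8z^2)$ and $T=\lceil4z^3\rceil$. A \emph{path} is a Markov chain $X_0,\dots,X_T$ with $X_0\sim\mu_0$ and kernel $Q_\varrho$. It has no accept--reject step, so all its points can be evaluated in one round.

\begin{Algorithm}[Splitting pCN]\label{alg}
The inputs are a guess $\zeta$ for $\log(1/Z)$, levels $0=b_0\le b_1\le\dots\le b_{K-1}$, and an integer $N$. Let $w=e^{\zeta-\Phi}$ and $N_k=N2^{\lceil b_{k-1}/\log2\rceil}$.
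\begin{enumerate}
\item Draw $N_1$ independent paths and evaluate $\Phi$ at all their points. This is round $1$.
\item For $k=1,\dots,K-1$, cut each current path at time
\[
\tau_k=T\wedge\min\{i:w(X_i)>e^{b_k}\}
\]
and replace it by $N_{k+1}/N_k$ independent continuations up to time $T$. Evaluate $\Phi$ at the new points. This is round $k+1$.
\item Return the measure $S=N_K^{-1}\sum w(X_T)\delta_{X_T}$, where the sum runs over the final paths.
\end{enumerate}
\end{Algorithm}

A path with $\tau_k=T$ is stored with a multiplicity and needs no further evaluations. Each new point has law $Q_{\varrho^j}(X_{\tau_k},\cdot)$ for some $j$, as Definition \ref{def:scheme} requires.

\section{Main Results}\label{sec:results}

The upper bound holds in every dimension.

\begin{Theorem}\label{thm:upper}
Let $n\ge1$ and $0<\eps\le1/4$. There are pCN schemes with error $\eps$ that use
\begin{enumerate}
\item[(i)] $n+1$ rounds and width at most $(nz/\eps)^Ce^{E_n}$;
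\item[(ii)] $n$ rounds and width at most $(nz/\eps)^C\exp\big(E_n+C\sqrt{z\log(z/\eps)}\big)$.
\end{enumerate}
With probability at least $1-\eps$, they also estimate $Z$ within a factor of $2$.
\end{Theorem}

For the lower bounds, $\X$ is infinite dimensional. The hard potentials are bounded, depend on finitely many coordinates, and are Lipschitz for the norm of $\X$. They therefore also satisfy the hypotheses of \cite{CGMS}.

\begin{Theorem}\label{thm:all}
Every algorithm with $n$ rounds, width $p$ and error $1/4$ satisfies $np\ge cz^{-1/2}e^{E_\infty}$.
\end{Theorem}

\begin{Theorem}\label{thm:schemes}
Every pCN scheme with $n$ rounds, width $p$ and error $1/4$ satisfies
\[
\log p\ge E_n-C\sqrt{z\log(nz)}.
\]
\end{Theorem}

\begin{Theorem}\label{thm:chains}
Start mpCN or MTpCN with $p$ proposals from $\mu_0$, and use deterministic parameters $\rho_1,\dots,\rho_n$. If the state after $n$ steps has error $1/4$, then $\log p\ge E_1-C\sqrt{z\log(nz)}$. Conversely, one step of mpCN with $\rho=0$ has error $1/4$ if $\log p\ge E_1+C\sqrt{z\log z}$.
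\end{Theorem}

These statements imply Theorem \ref{thm:intro}. For its first item, take $n=n_0:=1+\lceil\log_{4/3}z\rceil$ in Theorem \ref{thm:upper}(i), so that $E_n\le E_\infty+1$.

\begin{Remark}
For Gaussian noise with fixed $\kappa$, a pCN scheme of width $z^{O(1)}e^{E_\infty}$ needs at least a constant multiple of $\log z$ rounds. Indeed, $H(v)\le\ell\sqrt{2z}\,v$ for $v\ge0$ gives $2H(y-a)\le(1+\sqrt\kappa)(y^2-a^2)$ for $y\ge a$. Then \eqref{eq:rec} yields $E_n-E_\infty\ge(1+\sqrt\kappa)^{-n}(E_1-E_\infty)$, and Theorem \ref{thm:schemes} applies.
\end{Remark}

Theorem \ref{thm:upper} rests on the following estimate, which may be useful elsewhere.

\begin{Proposition}\label{prop:gauss}
Let $G$ be $1$-Lipschitz, and let $A\subset\{G\le r\}$ satisfy $\mu_0(A)\le e^{-R^2/2}$ with $R\ge0$. For all $s\in\R$ and $\rho\in(0,1]$,
\[
\int_{\{G\ge r+s\}}\big(e^{R^2/2}Q_\rho\one_A\big)^2\,d\mu_0\le e^{(R-s)_+^2/2}.
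\]
\end{Proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The Gaussian estimate}

\begin{Lemma}\label{lem:twist}
Let $\psi$ be bounded and $\lambda$-Lipschitz, let $h\ge0$ be bounded, and let $\rho\in(0,1]$. Then
\[
\big\|e^{\psi/2}Q_\rho(e^{-\psi/2}h)\big\|_2^2\le\exp\Big(\frac{1-\rho}{2\rho}\lambda^2\Big)\,\|h\|_{2/(2-\rho)}^2 .
\]
\end{Lemma}

\begin{proof}
Replace $\psi$ and $h$ by their conditional expectations given $x_1,\dots,x_d$, apply $Q_{1-1/d}$ to both, and add $1/d$ to $h$. The resulting functions are uniformly bounded and converge in $L^2$ as $d\to\infty$. The Lipschitz constant of $\psi$ does not increase. We may thus work on $\R^d$, with $\psi$ and $h$ smooth with bounded derivatives and $\inf h>0$.

For $0\le s\le\log(1/\rho)$, set
\[
u=e^{\psi/2}Q_{e^{-s}}(e^{-\psi/2}h),\qquad q=\frac1{1-\rho e^s/2}.
\]
The exponent $q$ increases from $2/(2-\rho)$ to $2$, and $q'=q(q-1)$. Write $\alpha=\nabla\log u$ and $\beta=\nabla\psi/2$. The generator of $Q_{e^{-s}}$ is $\Delta-x\cdot\nabla$, so integration by parts gives
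\[
\int u^{q-1}\partial_su=-\int\nabla(e^{\psi/2}u^{q-1})\cdot\nabla(e^{-\psi/2}u)=-\int u^q\big((q-1)\alpha+\beta\big)\cdot(\alpha-\beta).
\]
By (G1), $\operatorname{Ent}(u^q)\le\frac{q^2}2\int u^q|\alpha|^2$. Therefore
\begin{align*}
\|u\|_q^q\,\frac d{ds}\log\|u\|_q&=\frac{q'}{q^2}\operatorname{Ent}(u^q)+\int u^{q-1}\partial_su\\
&\le\int u^q\Big(-\frac{(q-1)(2-q)}2|\alpha|^2-(2-q)\,\alpha\cdot\beta+|\beta|^2\Big).
\end{align*}
Maximizing over $\alpha$, the bracket is at most
\[
\frac q{2(q-1)}|\beta|^2=\frac{e^{-s}}\rho|\beta|^2\le\frac{e^{-s}\lambda^2}{4\rho}.
\]
Integrating in $s$ shows that $\log\|u\|_q$ increases by at most $(1-\rho)\lambda^2/(4\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
If $s\le0$, use $\|Q_\rho\one_A\|_2^2\le\mu_0(A)$. If $s>0$, apply Lemma \ref{lem:twist} with $h=\one_A$, $\lambda=\rho R$ and $\psi=\lambda\min\{(G-r)_+,s\}$. Since $\psi=0$ on $A$ and $\psi=\lambda s$ on $\{G\ge r+s\}$, the integral is at most
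\[
\exp\Big(R^2-\lambda s+\frac{1-\rho}{2\rho}\lambda^2-\frac{(2-\rho)R^2}2\Big)=\exp\Big(\lambda(R-s)-\frac{\lambda^2}2\Big)\le e^{(R-s)_+^2/2}.\qedhere
\]
\end{proof}

\subsection{Proofs for splitting pCN}

In the next two lemmas, $\Phi\in\cF(\phi,z)$, $\ 0\le\zeta\le\log(1/Z)$ and $w=e^{\zeta-\Phi}$. Thus $\mu_0(w)\le1$ and $w\le e^\zeta\le e^z$. For $0\le m\le\zeta$, put $r(m)=\phi^{-1}(\zeta-m)$. Markov's inequality gives
\begin{equation}\label{eq:levels}
\mu_0\big(G\le r(m)\big)=\mu_0(w\ge e^m)\le e^{-m}.
\end{equation}
Since $\phi^{-1}$ is concave and $\zeta\le z$, we also have
\begin{equation}\label{eq:gap}
r(b)-r(m)\ge V(m)-V(b),\qquad0\le b\le m\le\zeta .
\end{equation}

\begin{Lemma}\label{lem:stopped}
Let $y\in[a,t]$ and $b=H(y-a)$. Along a path, let $M_i=Q_\varrho^{T-i}w(X_i)$ and $\tau=T\wedge\min\{i:w(X_i)>e^b\}$. Then $\E M_\tau^2\le Cz^5e^{y^2/2}$.
\end{Lemma}

\begin{proof}
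By Lemma \ref{lem:exp}, $b\le y^2/2$. If $b\ge\zeta$, then $\tau=T$ and $\E M_T^2=\mu_0(w^2)\le e^b$. So assume $b<\zeta$, and let $B=\{G\ge r(b)-z^{-1/2}\}$. We first show that
\begin{equation}\label{eq:offdiag}
\int_B(Q_\rho w)^2\,d\mu_0\le Cz^2e^{y^2/2}\qquad\text{for all }\rho\in(0,1].
\end{equation}
Letting $m$ run over the values $b,b+1,\dots$ that do not exceed $\zeta$, we have
\[
w\le w\wedge e^b+\sum_me^{m+1}\one_{\{G\le r(m)\}} .
\]
The first term has squared $L^2$ norm at most $e^b$. To each other term we apply Proposition \ref{prop:gauss}, with $R=\sqrt{2m}$ and $s=r(b)-r(m)-z^{-1/2}$; this is allowed by \eqref{eq:levels}. By \eqref{eq:gap}, \eqref{eq:tangent} and $V(b)=y-a$,
\[
R-s\le\sqrt{2m}-V(m)+V(b)+z^{-1/2}\le y+z^{-1/2}.
\]
Since $y\le\sqrt{2z}$, the image of each term under $Q_\rho$ has squared $L^2(B)$ norm at most $Ce^{y^2/2}$. There are at most $z+2$ terms, so \eqref{eq:offdiag} follows from the triangle inequality.

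Next we bound the overshoot. The points $X_{i-1},X_i$ can be realized as independent draws from $Q_{\sqrt\varrho}(\bar X,\cdot)$, given a common centre $\bar X\sim\mu_0$. Applying (G3) conditionally on $\bar X$,
\[
\PP\big(G(X_{i-1})-G(X_i)>z^{-1/2}\big)\le\exp\Big(-\frac1{4z(1-\varrho)}\Big)=e^{-2z}.
\]
If $\tau=i\ge1$, then $G(X_{i-1})\ge r(b)$. So either $X_i\in B$ or the event just estimated occurs. As $M_i\le e^z$, we obtain
\[
\E M_\tau^2\le\E M_0^2+T\big(Cz^2e^{y^2/2}+1\big).
\]
Finally, (G2) gives $\E M_0^2\le1+\varrho^{2T}e^z\le2$.
\end{proof}

The next lemma shows that little posterior mass lies beyond depth $t$.

\begin{Lemma}\label{lem:tail}
For $\delta\in(0,1)$, let $\Lambda=4+\sqrt{2\log(e^3(z+1)/\delta)}$ and $D=(t+\Lambda)^2/2$. Then $\mu_0(w\one_{\{w>e^D\}})\le\delta$.
\end{Lemma}

\begin{proof}
We may assume $D<\zeta$. Let $m_0=(t+2)^2/2$ and define $R$ by $\Psi(R)=e^{-m_0}$. Since $\Psi(t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-m_0}$, we have $R\ge t$.

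By \eqref{eq:tangent} and convexity, $V$ has slope at least $1/t$ to the right of $t^2/2$. For $m=m_0+(t+2)s\le\zeta$ with $s\ge0$, \eqref{eq:gap} therefore gives $r(m_0)-r(m)\ge s$. By \eqref{eq:levels}, (G4) and (G5),
\[
\mu_0(w\ge e^m)\le\Psi(R+s)\le e^{-m_0-ts-s^2/2}=e^{-m+2-(s-2)^2/2}.
\]
If $m\ge D$, then $s\ge\Lambda-2$. Summing $e^{m+1}\mu_0(w\ge e^m)$ over $m=D,D+1,\dots$ gives at most $(z+1)e^{3-(\Lambda-4)^2/2}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\delta=\eps/(43(z+1))$, and take $\Lambda$ and $D$ from Lemma \ref{lem:tail}. We use Algorithm \ref{alg} with $K=n+1$ for (i) and $K=n$ for (ii). The levels are $b_k=H(y_k-a)$, with $y_k$ as in \eqref{eq:rec}. Set $\tau_K=T$. In Steps 1 and 2 we assume $0\le\zeta\le\log(1/Z)$.

\emph{Step 1: accuracy.} Let $|g|\le1$, $\ f=gw\one_{\{w\le e^D\}}$ and $M_i^f=Q_\varrho^{T-i}f(X_i)$. Let $Y_k$ be the average of $M^f_{\tau_k}$ over the $N_k$ paths of round $k$, and let $Y_0=\mu_0(f)$.

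By the strong Markov property, each path of each round has the law of the original chain. Moreover $\tau_1\le\dots\le\tau_K$, and $M^f$ is a martingale along a path. Hence $(Y_k)$ is a martingale for the filtration generated by the paths of rounds $j\le k$, each stopped at its time $\tau_j$. The continuations in one round are conditionally independent, so
\[
\operatorname{Var}Y_K\le\sum_{k=1}^K\frac{\E(M^f_{\tau_k})^2}{N_k}.
\]
For $k<K$ we use $|M^f|\le M$, Lemma \ref{lem:stopped}, $N_k\ge Ne^{b_{k-1}}$ and \eqref{eq:rec}. For $k=K$ we use $\mu_0(f^2)\le e^D$. This gives
\[
\operatorname{Var}Y_K\le\frac\Gamma N,\qquad\Gamma=Cnz^5e^{E_n}+e^{D-b_{K-1}}.
\]
Take $N=\lceil\Gamma/\delta^2\rceil$. By Lemma \ref{lem:tail}, removing the truncation changes $Y_K$ by at most $\delta$ in $L^1$, and changes its mean by at most $\delta$. Thus
\begin{equation}\label{eq:L1}
\E\big|S(g)-e^\zeta Z\mu(g)\big|\le3\delta\qquad\text{whenever }|g|\le1 .
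\end{equation}
In case (i), $D-b_n=t\Lambda+\Lambda^2/2\le E_\infty+5\Lambda^2/2$, because $t\le2a$. In case (ii), $D-b_{n-1}=E_n+t\Lambda+\Lambda^2/2$. Since $\Lambda^2\le C\log(z/\eps)$, in each case $N$ obeys the bound claimed for the width.

\emph{Step 2: cost.} We have $\PP(\tau_k<T)\le Te^{-b_k}$ and $N_{k+1}\le2Ne^{b_k}$. So every round needs at most $2NT^2$ evaluations in expectation. We abort the run if a round would need more than $2KNT^2/\delta$. This happens with probability at most $\delta$.

\emph{Step 3: the unknown evidence.} Run one copy for each integer $\zeta\in[0,z]$, all in parallel and with this abort rule. The width is at most $2(z+1)KNT^2/\delta$, as required. Let $S^\zeta$ be the measure that copy $\zeta$ would return if it were never aborted. Choose the smallest $\zeta$ whose copy is not aborted and has $S^\zeta(1)\ge1/4$. Output a draw from $S^\zeta/S^\zeta(1)$, and the estimate $e^{-\zeta}S^\zeta(1)$ of $Z$. If there is no such $\zeta$, output any query point.

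Let $\zeta_*=\lfloor\log(1/Z)\rfloor$. By \eqref{eq:L1} and Step 2, outside an event of probability $31(z+1)\delta$, every copy with $\zeta\le\zeta_*$ finishes and has $|S^\zeta(1)-e^\zeta Z|\le1/10$. Since $e^{\zeta_*}Z>1/e$, some $\zeta\le\zeta_*$ is then chosen, and the estimate of $Z$ is within a factor of $2$. For any Borel set $A$, the chosen copy then satisfies
\[
\Big|\frac{S^\zeta(A)}{S^\zeta(1)}-\mu(A)\Big|\le4\sum_{\zeta'\le\zeta_*}\big|S^{\zeta'}(\one_A-\mu(A))\big|.
\]
By \eqref{eq:L1}, the right side has mean at most $12(z+1)\delta$. The total error is at most $43(z+1)\delta=\eps$.
\end{proof}

\subsection{The lower bound for all algorithms}

All our hard instances have the following form. Given a $1$-Lipschitz function $g$ with $0\le g\le t-a$, let $G=\phi^{-1}(z)-g$. Then $\Phi=z-H(g)$ takes values in $[0,z]$, so it belongs to $\cF(\phi,z)$, and
\begin{equation}\label{eq:hard}
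\mu\propto e^{H(g)}\mu_0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\lambda=\log(C_1\sqrt z)$, with $C_1$ a large universal constant. The claim is trivial if $a^2\le2\lambda$. Otherwise put $a'=\sqrt{a^2-2\lambda}$ and $t'=a'+t-a$. Then $t^2-t'^2\ge a^2-a'^2=2\lambda$.

Let $d=\lceil z^2\rceil$, and let $\Pi x$ be the projection of $(x_1,\dots,x_d)$ onto the centred ball of squared radius $d+(t+1)^2$. For $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, use \eqref{eq:hard} with
\[
g(x)=\min\{(\theta\cdot\Pi x-a')_+,\ t-a\}.
\]
We have $g=t-a$ whenever the component of $(x_1,\dots,x_d)$ along $\theta$ is in $[t',t'+1]$ and the orthogonal component has squared length at most $d$. These events are independent, and the second has probability at least $1/2$. By (G5),
\[
\mu_0(e^{H(g)})\ge cz^{-1/2}e^{(t^2-t'^2)/2}\ge cC_1\ge9 .
\]
So the open set $O_\theta=\{\theta\cdot\Pi x<a'\}$, on which $\Phi=z$, has posterior mass at most $1/9$.

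For fixed $x$, Hoeffding's inequality gives
\[
\PP_\theta(x\notin O_\theta)\le\exp\Big(-\frac{a'^2d}{2(d+(t+1)^2)}\Big)\le Ce^{-a'^2/2}\le C\sqrt z\,e^{-E_\infty}.
\]
Run the algorithm on the constant potential $z$. Its queries and output do not depend on $\theta$. If they all lie in $O_\theta$, then the run on the hard instance is identical. Error $1/4$ therefore requires $(np+1)C\sqrt z\,e^{-E_\infty}\ge1-\frac19-\frac14$.
\end{proof}

\subsection{The lower bound for pCN schemes}

\subsubsection{A potential with decoys}

Let $K\ge1$ and $\Delta^2\ge C_2\log(Kz)$, where $\Delta>0$ and $C_2$ is a large universal constant. Suppose $a\ge2\Delta$. Given $a\le y_1\le\dots\le y_K=t$, define
\[
s_k=y_k-2\Delta\quad(k\le K),\qquad h_k=s_k\quad(k<K),\qquad h_K=t-\Delta .
\]
Give each of the first $J=\lceil4e^z\rceil$ coordinates an independent random \emph{type} $\omega_i\in\{0,\dots,K\}$, with
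\[
\PP(\omega_i\ge k)=4e^{\chi(y_k)}/J,\qquad k=1,\dots,K .
\]
This is a valid law by Lemma \ref{lem:exp}. Use \eqref{eq:hard} with
\[
g(x)=\max_{i:\,\omega_i\ge1}\big(\min\{x_i,h_{\omega_i}\}+\Delta-a\big)_+ ,
\]
where an empty maximum is $0$. Coordinates of type $K$ are the true modes, and there are $4$ of them on average. The other nonzero types are decoys. Let
\[
\Omega=\{x:\ x_i\ge s_K\text{ for some $i$ of type }K\}.
\]

\begin{Lemma}\label{lem:mass}
Averaged over the types, $\E\mu(\Omega)\ge3/4$. Hence an algorithm with error $1/4$ outputs a point of $\Omega$ with probability at least $1/2$.
\end{Lemma}

\begin{proof}
Put $B=e^{t\Delta-\Delta^2/2}$. Outside $\Omega$ we have $e^{H(g(x))}\le1+\sum_{i:\,\omega_i\ge1}f_{\omega_i}(x_i)$, where
\[
f_k(s)=e^{H(s\wedge s_k+\Delta-a)}\one_{\{s\wedge s_k+\Delta>a\}} .
\]
For $a-\Delta<s\le s_k$, put $y=s+\Delta\in(a,y_k-\Delta]$. Since $\chi$ is nonincreasing,
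\[
f_k(s)e^{-s^2/2}=e^{-\chi(y)+y\Delta-\Delta^2/2}\le e^{-\chi(y_k)}Be^{-\Delta^2}.
\]
For $s>s_k$ we use $f_k(s)=f_k(s_k)$ and $\Psi(s_k)\le e^{-s_k^2/2}$. Thus the Gaussian mean of $f_k$ is at most $(1+t)e^{-\chi(y_k)}Be^{-\Delta^2}$. Also $Be^{-\Delta^2}\ge1$, because $t\ge2\Delta$. Summing over the types,
\[
\E\int_{\Omega^c}e^{H(g)}\,d\mu_0\le5K(1+t)Be^{-\Delta^2}.
\]
With probability at least $1-e^{-4}$ some coordinate has type $K$. In that case $\mu_0(e^{H(g)})\ge e^{t^2/2}\Psi(t-\Delta)\ge cB/(1+t)$. Hence $\E\mu(\Omega^c)\le e^{-4}+CKze^{-\Delta^2}\le1/4$.
\end{proof}

The decoys enter through the following property. Fix $k\ge1$ and all types except $\omega_i$. Then
\begin{equation}\label{eq:blind}
\text{the potentials with $\omega_i\ge k$ all coincide on the open set }\{x_i<s_k\}.
\end{equation}

To measure progress along a coordinate, let $u_s(v)=\min\{1,e^{(v_+^2-s^2)/2}\}$ for $s\ge0$ and $v\in\R$.

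\begin{Lemma}\label{lem:step}
Let $v'=\rho v+\sqrt{1-\rho^2}\,\xi$, with $\rho\in[0,1]$ and $\xi$ standard normal. Then $\PP(v'\ge s)\le u_s(v)$ and $\E u_s(v')\le(1+s^2/2)\,u_s(v)$.
\end{Lemma}

\begin{proof}
For the first bound we may assume $0\le v<s$ and $\rho<1$. It then follows from the Gaussian tail bound and the identity
\[
(s-\rho v)^2-(1-\rho^2)(s^2-v^2)=(\rho s-v)^2 .
\]
The second bound is trivial if $u_s(v)=1$. Otherwise the first bound gives
\[
\E u_s(v')=e^{-s^2/2}+\int_0^sre^{(r^2-s^2)/2}\,\PP(v'\ge r)\,dr\le(1+s^2/2)\,e^{(v_+^2-s^2)/2}.\qedhere
\]
\end{proof}

We will also use that a sum $U$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{eq:mgf}
\log\E e^U\le2\,\E U .
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:schemes}}

Since $E_n\le z$, we may assume $\log p\le z$ and $\log(nz)\le z$. If $n\ge n_0$, the claim follows from Theorem \ref{thm:all} and Lemma \ref{lem:exp}. So let $n<n_0$ and $\Delta=\sqrt{C_2\log(nz)}$. If $a<2\Delta$, then $E_n\le t^2/2\le2t\Delta$ and there is nothing to prove. Otherwise, use the random potential above with $K=n$ and the sequence \eqref{eq:rec}.

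Let $F_{i,k}$ be the event that $k$ is the first round containing a query with $x_i\ge s_k$. If the output is in $\Omega$, then $F_{i,k}$ occurs for some $k\le n$ and some $i$ of type $n$. Put $P_k=\sum_i\PP(F_{i,k},\ \omega_i=n)$. Lemma \ref{lem:mass} gives $\sum_kP_k\ge1/2$.

In the first round all anchors are the origin. By Lemma \ref{lem:step},
\[
P_1\le4pe^{-s_1^2/2}\le4pe^{-E_n+2t\Delta}.
\]

Fix $k\ge2$, and let $I=\{i:\omega_i\ge k-1\}$. On $F_{i,k}$, all queries before round $k$ have $x_i<s_{k-1}$. By \eqref{eq:blind}, once the internal randomness and the other types are fixed, the occurrence of $F_{i,k}$ is the same for all values $\omega_i\ge k-1$. Therefore
\begin{equation}\label{eq:share}
P_k=e^{-\chi(y_{k-1})}\,\E\,\#\{i\in I:F_{i,k}\text{ occurs}\}.
\end{equation}

Let $U(x)=\sum_{i\in I}u_{s_{k-1}}(x_i)$. Let $U_j^*$ be the maximum of $U$ over the origin and the queries of the first $j$ rounds. Consider a point of round $k$ with anchor $x$, and a coordinate with $x_i\le s_{k-1}$. By Lemma \ref{lem:step}, that coordinate of the new point reaches $s_k$ with conditional probability at most $e^{-(s_k^2-s_{k-1}^2)/2}u_{s_{k-1}}(x_i)$. Moreover, by \eqref{eq:rec},
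\[
\chi(y_{k-1})+\tfrac12(s_k^2-s_{k-1}^2)=E_n-2\Delta(y_k-y_{k-1})\ge E_n-2t\Delta .
\]
Summing over $i\in I$ and over the points of round $k$ in \eqref{eq:share}, we get
\begin{equation}\label{eq:Pk}
P_k\le pe^{-E_n+2t\Delta}\,\E U_{k-1}^* .
\end{equation}

It remains to bound $\E U_{k-1}^*$. Condition on the types, on the past, and on the choices made for round $j$. Each new point $x'$ has independent coordinates. Lemma \ref{lem:step} and \eqref{eq:mgf} bound the conditional mean of $e^{U(x')}$ by $\exp((2+2z)U_{j-1}^*)$. Bounding the maximum of the exponentials by their sum, and using Jensen's inequality conditionally, gives
\[
\E U_j^*\le\log(p+1)+(2+2z)\,\E U_{j-1}^* .
\]
No independence between different points is needed here. The initial value is
\[
\E U_0^*=4e^{\chi(y_{k-1})-s_{k-1}^2/2}\le4e^{2t\Delta}.
\]
Hence $\E U_{k-1}^*\le5(2+2z)^{n+1}e^{2t\Delta}$. With \eqref{eq:Pk}, this gives
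\[
\tfrac12\le5n(2+2z)^{n+1}\,p\,e^{-E_n+4t\Delta}.
\]
The theorem follows, since $t\Delta\le C\sqrt{z\log(nz)}$ and $(n+1)\log(2+2z)\le C\log^2z\le C\sqrt z$.\qed

\subsection{Proofs for mpCN and MTpCN}

\begin{proof}[Proof of Theorem \ref{thm:chains}]
\emph{Lower bound.} As before, assume $\log p\le z$ and $\log(nz)\le z$. Let $\Delta=\sqrt{C_3\log(nz)}$ with $C_3\ge2C_2$ large. The case $a<2\Delta$ is again trivial. If $t-a<\Delta$, then $E_1-E_\infty\le t\Delta$ and Theorem \ref{thm:all} applies.

Otherwise, use the random potential with $K=2$ and $y_1=t-\Delta$. Then $\chi(y_1)\ge\Delta^2/2$ by Lemma \ref{lem:exp}. Put $s=s_1=t-3\Delta$ and $I=\{i:\omega_i\ge1\}$. Let $F_i$ be the event that some query has $x_i\ge s$. By \eqref{eq:blind}, the runs with $\omega_i=1$ and $\omega_i=2$ agree until $F_i$ occurs. With Lemma \ref{lem:mass}, this gives
\begin{equation}\label{eq:share2}
\tfrac12\le e^{-\chi(y_1)}\,\E\,\#\{i\in I:F_i\text{ occurs}\}.
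\end{equation}

The queries form at most $2n+1$ clouds of at most $p$ points, and each cloud has a single anchor. Here the initial state counts as a cloud with $\rho=0$ and a fictitious anchor of law $\mu_0$. By Lemma \ref{lem:step}, a cloud with anchor $x$ reaches level $s$ in an expected number of coordinates $i\in I$ that is at most
\[
W(x)=\sum_{i\in I}\min\{1,p\,u_s(x_i)\}.
\]

Condition on the types. Suppose the current state has law at most $A\mu_0$. Since the parameter is deterministic and $Q_\rho$ preserves $\mu_0$, each proposal from this state also has law at most $A\mu_0$. The next state, and the selected point $Y$ of MTpCN, then have law at most $(p+1)A\mu_0$. So every anchor has law at most $(p+1)^n\mu_0$.

By Jensen's inequality, \eqref{eq:mgf}, and Lemma \ref{lem:step} with $\rho=0$ and $v=0$, the conditional mean of $W$ at an anchor is at most
\[
n\log(p+1)+\log\mu_0(e^W)\le n(z+1)+2|I|\,p\,(1+z)e^{-s^2/2}.
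\]
Since $\E|I|=4e^{\chi(y_1)}$, \eqref{eq:share2} gives
\[
\tfrac12\le(2n+1)(z+1)\big(ne^{-\Delta^2/2}+8pe^{-s^2/2}\big).
\]
For $C_3$ large, the first term contributes at most $1/4$. Hence $\log p\ge s^2/2-\log(Cnz)\ge E_1-3t\Delta-\log(Cnz)$.

\emph{Upper bound.} For $\rho=0$, the initial state and the proposals are $p+1$ independent prior draws $X_0,\dots,X_p$. Let $w=d\mu/d\mu_0$ and $S=(p+1)^{-1}\sum_jw(X_j)\delta_{X_j}$. The next state is a draw from $S/S(1)$. Apply Lemma \ref{lem:tail} with $\zeta=\log(1/Z)$ and $\delta=1/24$. If $p\ge e^D/\delta^2$, truncating $w$ at $e^D$ gives $\E|S(g)-\mu(g)|\le3\delta$ for $|g|\le1$. Since
\[
|S(A)/S(1)-\mu(A)|\le|S(A)-\mu(A)|+|S(1)-1|
\]
for every Borel set $A$, the error is at most $6\delta=1/4$. Finally, $D\le E_1+C\sqrt{z\log z}$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

Without convexity, the worst-case burn-in of pCN schemes is described by the recursion \eqref{eq:rec}. Its first exponent is attained by mpCN with $\rho=0$, and no deterministic tuning of mpCN or MTpCN improves on it in subexponentially many steps. The later exponents are attained by keeping a population. Their limit is optimal among all algorithms, including those that use gradients.

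These are worst-case statements. On a particular target, such as those tested in \cite{CGMS}, a tuned mpCN chain can do far better. We have not tried to optimize the polynomial factors, and we make no claim about the practical performance of Algorithm \ref{alg}.

Two questions remain open. First, Theorem \ref{thm:schemes} is proved only for pCN schemes, and its hard instances use about $e^z$ coordinates. A method that estimates a gradient and jumps along it can discard our decoys quickly, so the optimal $n$-round exponent over all algorithms may lie below $E_n$. By Theorem \ref{thm:all} and Lemma \ref{lem:exp}, the difference is at most $(3/4)^{n-1}z$. Second, our hard potentials are not smooth. It would be interesting to find the exponents when the forward map also has a bounded second derivative.

\end{document}
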